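\documentclass[11pt,reqno]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Risk}{\mathscr{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\de}{\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The tail of the initialization sets the learning time-scales\\ of two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berthier, Montanari and Zhou studied a wide two-layer network whose second layer is trained $1/\eps$ times faster than the first. They proposed that it learns a single-index target one Hermite degree at a time, reaching degree $l\ge2$ at a time of order $\eps^{1/(2l)}$. We ask how far these times can be shortened by the choice of the law of the initial second-layer weights.

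We prove a lower bound for every law of finite variance, and matching upper bounds for laws with Gaussian-type or power-law tails. For Gaussian weights, the plateau that follows the linear fit ends at time $c\,\eps^{1/4}/\sqrt{\log(1/\eps)}$, with $c$ explicit. For tail index $\alpha>2$, it ends at a time of order $\eps^{(\alpha+4)/(4\alpha+4)}$. In both cases all higher degrees start to move together. If the link function equals the activation, the whole target is learnt in this one drop. A suitable law then learns it, to leading order, as early as the linear component, and no law of finite variance is faster.
\end{abstract}

\tableofcontents

\section{Introduction}

Training curves of neural networks often look like staircases. Berthier, Montanari and Zhou \cite{BMZ} explained this in a simple model: a wide two-layer network learning a single-index target in high dimension, with a small ratio $\eps$ between the learning rates of the first and second layers. Their scenario, the \emph{canonical learning order}, comes with three predictions.
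\begin{enumerate}
\item \emph{Order.} The Hermite components of the target are fitted one after the other, by increasing degree.
\item \emph{Time scales.} Degree $1$ is fitted at a time of order $\eps^{1/2}\log(1/\eps)$, and degree $l\ge 2$ at a time of order $\eps^{1/(2l)}$.
\item \emph{Weak alignment.} The neurons that do the fitting stay almost orthogonal to the target direction.
\end{enumerate}
The law $\mathrm{P}_A$ of the initial second-layer weights does not enter these exponents. Its tail is nevertheless important. The linear phase multiplies all centered weights by a common factor, after which the growth of a neuron is superlinear. A few unusually large neurons can therefore overtake all the others. We quantify this effect.

\paragraph{Lower bounds.} For every $\mathrm P_A$ of finite variance, the linear component is learnt at the time $t_{\lin}$ predicted in \cite{BMZ}. The next plateau has length at least of order $t_\eps=\eps^{1/4}/x_\eps$. Here $x_\eps$ is the level that a centered initial weight exceeds in absolute value with probability about $\eps^{3/4}x_\eps$.

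\paragraph{Matching upper bounds.} For the usual unbounded laws, and for every activation and link function whose first Hermite coefficients do not vanish, the plateau does have length of order $t_\eps$. For light tails we find the constant. The plateau is ended by a vanishing fraction of neurons whose alignment is of order one, and these neurons act on all degrees at once. Thus all three predictions change after the linear phase, already for Gaussian weights.

\paragraph{The fastest initialization.} When the link function equals the activation, we follow the risk down to zero. Every exponent between $1/4$ and $1/2$ occurs as the exponent of the total training time. One law of finite variance attains the lower bound $t_{\lin}$, including its constant.

\vspace{0.3cm}

These results hold for the full mean-field flow, with no truncation of the Hermite expansion. For a general link function we describe the end of the plateau and a first portion of the drop, of size independent of $\eps$, but not the rest of the trajectory. For a fixed bounded law we prove only the lower bounds.

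Section \ref{sec:setting} states the results and Section \ref{sec:related} discusses earlier work. Section \ref{sec:limit} relates the flow to finite networks. Section \ref{sec:scales} analyzes its time scales, with proofs in the appendices.

\paragraph{Notations.} Asymptotic notation refers to $\eps\to0$, and $\omega(g)$ denotes a positive quantity much larger than $g$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the activation, the link function and $\mathrm P_A$. We write $\E[X;B]=\E[X\mathbf 1_B]$.

\section{Setting and main results}\label{sec:setting}

The target is $\varphi(\langle u_*,z\rangle)$, where $z\sim\mathsf N(0,I_d)$ and $\|u_*\|=1$. The network is $f(z)=m^{-1}\sum_{i\le m}a_i\sigma(\langle u_i,z\rangle)$ with $\|u_i\|=1$. Initially the $a_i$ are i.i.d.\ with law $\mathrm P_A$ and the $u_i$ are uniform on the sphere. Training is by projected gradient flow on the population square loss, with the velocity of the $a_i$ multiplied by $1/\eps$.

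Let $\varphi_k,\sigma_k$ be the coefficients of $\varphi,\sigma$ in the orthonormal Hermite basis. When $d\to\infty$ and then $m\to\infty$, a neuron is described by its weight $a$ and its alignment $s=\langle u,u_*\rangle$. These random variables solve \cite[Sections 4 and 6]{BMZ}
\begin{equation}\label{eq:flow}
\eps\,\partial_ta=P(s),\qquad \partial_ts=a(1-s^2)P'(s),\qquad s(0)=0,
\end{equation}
where the time-dependent function $P$ and the risk $\Risk$ are given by
\[
\mu_k=\E[as^k],\qquad p_k=\sigma_k(\varphi_k-\sigma_k\mu_k),\qquad P(s)=\sum_{k\ge0}p_ks^k,\qquad \Risk=\frac12\sum_{k\ge0}(\varphi_k-\sigma_k\mu_k)^2 .
\]
Let $A\sim\mathrm P_A$. We take $a(0)$ to be $A$ clipped to $[-M,M]$, where $M=M_\eps\in[1/\eps,\infty)$ is arbitrary. Clipping makes \eqref{eq:flow} well posed. It can be removed for Gaussian weights, see Section \ref{sec:limit}.

We make the following assumptions throughout.
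\begin{description}
\item[C1.] $\sum_k\varphi_k^2<\infty$ and $\sum_kk^2\sigma_k^2<\infty$. The numbers $\sigma_0$, $\sigma_1\varphi_1$ and $\sigma_2\varphi_2$ are nonzero.
\item[C2.] The centered weight $\xi=A-\E A$ has variance $v\in(0,\infty)$.
\end{description}
The flow is invariant under $(\varphi,a)\mapsto(-\varphi,-a)$ and under $(\varphi(\cdot),s)\mapsto(\varphi(-\,\cdot),-s)$. We use these symmetries to arrange that $\sigma_1\varphi_1>0$ and $\sigma_2\varphi_2>0$.

Write $\Risk_l=\frac12\sum_{k\ge l}\varphi_k^2$ and $F(y)=\P(|\xi|>y)$, and define
\begin{equation}\label{eq:times}
t_{\lin}=\frac{\eps^{1/2}\log(1/\eps)}{4\sigma_1\varphi_1},\qquad
x_\eps=\inf\{y>0:F(y)\le\eps^{3/4}y\},\qquad t_\eps=\frac{\eps^{1/4}}{x_\eps}.
\end{equation}
By C2 we have $y^2F(y)\to0$, so $t_\eps=\omega(\eps^{1/2})$. Also $t_\eps=O(\eps^{1/4})$, and $t_\eps\asymp\eps^{1/4}$ exactly when $A$ is bounded.

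\begin{thm}[Lower bounds for every initialization]\label{thm:lower}
Assume C1 and C2.
\begin{itemize}
\item[$(a)$] If $t=\omega(\eps)$ and $t=t_{\lin}-\omega(\eps^{1/2})$, then $\Risk(t)\to\Risk_1$.
\item[$(b)$] If $t=t_{\lin}+\omega(\eps^{1/2})$ and $t=t_{\lin}+o(t_\eps)$, then $\Risk(t)\to\Risk_2$.
\end{itemize}
\end{thm}

For the upper bounds we assume that $\P(\xi>y)\asymp\P(\xi<-y)$ as $y\to\infty$, together with one of the following conditions.
\begin{description}
\item[Light tails.] For some $q>0$, the ratio $-\log F(y)/y^q$ has a limit in $(0,\infty)$.
\item[Heavy tails.] For some $\alpha\ge2$, we have $F(\beta y)/F(y)\to\beta^{-\alpha}$ for every $\beta>0$.
\end{description}
Gaussian and Laplace laws have light tails. Student laws of finite variance have heavy tails. Set
\[
K_*=\frac{\log(1+\sqrt2)}{\sigma_2\varphi_2}\sqrt{\frac{v\,\sigma_1}{2\varphi_1}}\,.
\]

\begin{thm}[Length of the plateau]\label{thm:plateau}
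There are constants $c,C,u_0,\Delta>0$ with the following properties.
\begin{itemize}
\item[$(a)$] For light tails and every fixed $\eta\in(0,1)$,
\[
\Risk\big((1-\eta)K_*t_\eps\big)\to\Risk_2,\qquad \limsup\Risk\big((1+\eta)K_*t_\eps\big)\le\Risk_2-\Delta .
\]
\item[$(b)$] For heavy tails, every fixed $u\in(0,u_0]$ and all small $\eps$,
\[
c\,u^{\alpha+1}\le\Risk_2-\Risk(t_{\lin}+ut_\eps)\le C\,u^{\alpha+1}.
\]
\item[$(c)$] In both cases, at the first time when $\Risk=\Risk_2-\Delta$, we have $\liminf\mu_k\ge c^k$ for every $k\ge2$.
\end{itemize}
\end{thm}

The canonical learning order \cite[Definition 1]{BMZ} requires the risk to stay near $\Risk_2$ until a time $c_2\eps^{1/4}$. Here $t_\eps=o(\eps^{1/4})$, so it fails for all these laws and all pairs $(\sigma,\varphi)$ satisfying C1.

The next result identifies what is learnt in place of the quadratic component. Let
\[
W(s)=\sum_{k\ge2}\sigma_k\varphi_ks^k,\qquad Z(s)=\sum_{k\ge2}\sigma_k^2s^k,\qquad
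\bar\nu=\min\Big\{\frac{\varphi_1}{\sigma_1},\ \inf_{0<s\le1}\frac{W'(s)}{Z'(s)}\Big\}.
\]
We have $\bar\nu>0$ whenever $\sigma_k\varphi_k\ge0$ for all $k\ge 3$, and $\bar\nu=1$ when $\varphi=\sigma$.

\begin{thm}[All degrees at once]\label{thm:all}
Assume light or heavy tails, and fix $0<\nu<\bar\nu$. Let $t(\nu)$ be the first time when $\mu_2=\nu$. Then $t(\nu)\sim K_*t_\eps$ for light tails, and $t(\nu)-t_{\lin}\asymp t_\eps$ for heavy tails. Moreover,
\begin{equation}\label{eq:aligned}
\sup_{t\le t(\nu)}\E\big[|a|s^2(1-s)\big]\to0,\qquad \Risk(t(\nu))\to\frac12\sum_{k\ge2}(\varphi_k-\nu\sigma_k)^2 .
\end{equation}
In particular, $\sup_{t\le t(\nu)}|\mu_k-\mu_2|\to0$ for every $k\ge2$.
\end{thm}

During this drop the network is thus an affine function plus a growing multiple of the single neuron $\sigma(\langle u_*,z\rangle)$.

\begin{coro}[Time to learn the whole target]\label{coro:whole}
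Let $\varphi=\sigma$, and fix $\eta\in(0,1)$.
\begin{itemize}
\item[$(a)$] If $\mathrm P_A$ is Gaussian, then $\Risk((1-\eta)t_*)\to\Risk_2$ and $\Risk((1+\eta)t_*)\to0$, where
\[
t_*=\frac{\log(1+\sqrt2)}{\sqrt3\,\sigma_2^2}\cdot\frac{\eps^{1/4}}{\sqrt{\log(1/\eps)}}\,.
\]
\item[$(b)$] If $\mathrm P_A$ is symmetric and $F(y)\sim y^{-\alpha}$ with $\alpha>2$, then every risk level in $(0,\Risk_2)$ is reached at a time of order $\eps^{(\alpha+4)/(4\alpha+4)}$.
\item[$(c)$] If $\mathrm P_A$ is symmetric and $F(y)\sim(y\log y)^{-2}$, then $\Risk((1-\eta)t_{\lin})\to\Risk_1$ and $\Risk((1+\eta)t_{\lin})\to0$.
\end{itemize}
\end{coro}
\begin{proof}
The risk is non-increasing, and $\Risk(t(\nu))\to(1-\nu)^2\Risk_2$ for every $\nu<1$. It remains to evaluate \eqref{eq:times} in the three theorems. In case $(a)$, $x_\eps^2\sim\frac32v\log(1/\eps)$. In case $(b)$, $x_\eps^{\alpha+1}\sim\eps^{-3/4}$. In case $(c)$ the variance is finite and $t_\eps\asymp\eps^{1/2}\log^{2/3}(1/\eps)=o(t_{\lin})$.
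\end{proof}

By Theorem \ref{thm:lower}$(a)$, no law satisfying C2 improves on case $(c)$.

\begin{remark}
The collapse of the staircase is stable under misspecification. For $s\in[0,1]$ we have $|W'(s)-Z'(s)|\le C_\sigma s\|\varphi-\sigma\|_{L^2}$ and $Z'(s)\ge2\sigma_2^2s$. Hence, for $\varphi$ near $\sigma$, the drop in Theorem \ref{thm:all} brings the risk down to $O(\|\varphi-\sigma\|_{L^2}^2)$.
\end{remark}

\section{Further related work}\label{sec:related}

The flow \eqref{eq:flow} is a symmetry reduction of the mean-field dynamics of \cite{MMN,CB}. In \cite{BMZ}, the linear phase is derived by matched asymptotic expansions. The later exponents come from a rigorous analysis of a model that keeps a single Hermite degree. We borrow from that work the scaling of the variables, the form of the linear phase, and the conservation law of the quadratic model.

The closest work is by Gerbelot and Mourrat \cite{GM}, who assume bounded initial weights. They prove the predicted time scales for the constant and linear components. For a truncated system, they then approximate the start of the quadratic phase by a constrained flow, until the weights have grown by a large constant factor. Their simulations show a small fraction of the neurons growing while the others rearrange to preserve the affine fit. Proposition \ref{prop:linear} extends the linear phase to laws of finite variance. Theorems \ref{thm:plateau} and \ref{thm:all} go past the blow-up of the quadratic approximation, to a decrease of order one in the risk of the full flow.

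Several ingredients of our mechanism appear in other models. Bounding escape times by the blow-up of a scalar equation is standard for single-index problems \cite{BGJ}, and unequal escape times across a wide network play a role in \cite{GWB}. Learning one component at a time, led by the best placed units, is known for small initializations in matrix and tensor factorization \cite{LLL,GRWZ}. Extreme values of Gaussian overlaps enter the specialization time predicted in \cite{ZBG}. In the other direction, \cite{ZXDF} proves learning in Hermite order for orthogonal multi-index targets under a standard initialization. We are not aware of an earlier result in which the tail of the second-layer initialization determines the exponents of \eqref{eq:flow}.

\section{The large-network, high-dimensional limit}\label{sec:limit}

In this section only, we add the boundedness and smoothness assumptions A2--A3 of \cite[Section 4]{BMZ}, and we keep $\eps$ fixed. Write $\Risk^M$ for the risk of \eqref{eq:flow} with clipping level $M$.

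For bounded initial weights, \cite[Corollary 1 and Proposition 3]{BMZ} show that on bounded time intervals, with high probability, the risk of the network is within $O(d^{-1/2}+m^{-1/2})$ of that of \eqref{eq:flow} started from the empirical law of the $a_i$. By Gr\"onwall's inequality, the flow depends continuously on a boundedly supported initial law. So the risk of the clipped network converges to $\Risk^M$.

\begin{proposition}\label{prop:clip}
Suppose that $\E e^{r|A|}<\infty$ for all $r>0$. As $d\to\infty$ and then $m\to\infty$, the risk of the unclipped network converges in probability to $\lim_{M\to\infty}\Risk^M(t)$. Both limits are uniform on bounded time intervals.
\end{proposition}

The proof is in Appendix \ref{app:clip}. Since $M_\eps$ may be arbitrarily large, all our statements about the risk apply to unclipped Gaussian weights.

\section{Time scales of the gradient flow}\label{sec:scales}

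\subsection{Rescaled equations}

Set
\[
h=\eps^{1/4},\quad \tau=t/h^2,\quad b=h^2a,\quad \theta=(b,s),\quad e=(1,1),\quad w=1+|\xi|,
\]
and $\gamma=\sigma_1\varphi_1$, $g=\sigma_2\varphi_2$, $\ell=\varphi_1/\sigma_1$. A dot denotes $\partial_\tau$. Then $\mu_k=h^{-2}\E[bs^k]$, and $t_{\lin}$ corresponds to $\tau_{\lin}=\gamma^{-1}\log(1/h)$. The flow reads $\dot b=P(s)$, $\dot s=b(1-s^2)P'(s)$. With $Q(s)=\sum_{k\ge2}p_ks^k$ and $J(b,s)=(s,b)$, this is
\[
\dot\theta=(p_0,0)+p_1J\theta+N(\theta),\qquad N(\theta)=\big(Q(s),\ b(1-s^2)Q'(s)-p_1bs^2\big).
\]
The risk is non-increasing, because
\begin{equation}\label{eq:dissip}
-\dot\Risk=h^{-2}\,\E\big[P(s)^2+b^2(1-s^2)P'(s)^2\big].
\end{equation}
By C1 and the Cauchy--Schwarz inequality, we therefore have at all times
\begin{equation}\label{eq:apriori}
\sum_k(1+k)|p_k|\le C,\qquad|\mu_0|\le C,\qquad|\dot b|\le C,\qquad|N(\theta)|\le C|s||\theta| .
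\end{equation}
Define
\[
\lambda(\tau)=\frac{h^2}{2}\exp\int_0^\tau p_1,\qquad\Lambda=\frac{\lambda^2}{h^2},\qquad\Phi(\tau,\tau')=\exp\Big(J\int_{\tau'}^\tau p_1\Big).
\]
The matrix $\Phi(\tau,\tau')$ multiplies $e$ by $\lambda(\tau)/\lambda(\tau')$ and divides $(1,-1)$ by the same number. Centering removes $p_0$ from the dynamics: with $\tilde\theta=(\tilde b,\tilde s)=\theta-\E\theta$,
\begin{equation}\label{eq:duhamel}
\tilde\theta(\tau)=\Phi(\tau,\tau')\tilde\theta(\tau')+\int_{\tau'}^\tau\Phi(\tau,r)\,(N-\E N)\,\de r .
\end{equation}
The means satisfy
\begin{equation}\label{eq:means}
|\E b|\le Ch^2,\qquad|\E\dot s|\le Ch^2+|\E N|,\qquad|p_0(\tau)|\le Ce^{-\sigma_0^2\tau/h^2}+C\sup_{r\le\tau}\E|s(r)| .
\end{equation}
The last bound follows from $\dot p_0=-\sigma_0^2h^{-2}\big(p_0+O(\E|s|)\big)$.

\subsection{First time scale: linear component}

\begin{proposition}\label{prop:linear}
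Fix $D\in\mathbb R$. Uniformly for $\tau\le\tau_{\lin}+D$, every neuron satisfies
\begin{equation}\label{eq:lin1}
|\theta-\lambda\xi e|\le C_D\big(\lambda w\min\{1,\lambda w\}+\lambda^{3/2}+h^2(w+\tau)\big).
\end{equation}
Moreover, $\E|\theta|^2=O(h^2)$ and
\begin{equation}\label{eq:lin2}
\Lambda=\frac{1+o(1)}{4e^{-2\gamma(\tau-\tau_{\lin})}+v/\ell},\qquad\mu_1=v\Lambda+o(1),\qquad h^{-2}\E[|b|s^2]=o(1).
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:linear}. At the end of this phase, $\theta\approx\sqrt{\Lambda_*}\,h\xi e$ with $\Lambda_*=\ell/v$.

\subsection{Second time scale: escape of the tail}

\paragraph{Identification of the scale.} Near the origin, the nonlinearity is close to $N_0(\theta)=g\,(s^2,2bs)$. Let $\Theta=(\Theta_b,\Theta_s)$ solve $\Theta'=N_0(\Theta)$ with $\Theta(0)=\sqrt{\Lambda_*}\,e$. The quantity $2\Theta_b^2-\Theta_s^2=\Lambda_*$ is conserved, and both coordinates are positive and increasing. The solution is defined on $(-\infty,K_*)$, since
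\[
\int_{\sqrt{\Lambda_*}}^\infty\frac{\de b}{g(2b^2-\Lambda_*)}=\frac{\log(1+\sqrt2)}{g\sqrt{2\Lambda_*}}=K_* .
\]
For $0\le u<K_*$, the conservation law and $\Theta_b'\le2g\Theta_b^2$ give
\begin{equation}\label{eq:Theta}
\Theta_b\le\Theta_s\le\sqrt2\,\Theta_b,\qquad\Theta_b(u)\ge\frac1{2g(K_*-u)}.
\end{equation}

Heuristically, a neuron with $\xi=x\gg1$ reaches size one after a time of order $T=1/(hx)$. Its weight $b$ then grows linearly, so such neurons contribute about $h^{-2}F(x)T$ to every $\mu_k$. This is of order one when $F(x)\asymp h^3x$, which explains \eqref{eq:times}. The proof has to control the feedback of these neurons on all the others.

\paragraph{Bulk and tail.} Fix scales $x,T$ with
\begin{equation}\label{eq:scales}
xT=1/h,\qquad x\to\infty,\qquad T\to\infty,\qquad T\,F(xT^{1/3})=o(h^2).
\end{equation}
In particular $h=o(1/T)$. Call a neuron \emph{ordinary} if $|\xi|\le xT^{1/3}$, so that $hw\le2T^{-2/3}$. Apply Proposition \ref{prop:linear} with $D\to\infty$ slowly enough. We obtain a time $\tau_1=\tau_{\lin}+o(T)$ at which
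\begin{equation}\label{eq:start}
\Lambda\to\Lambda_*,\qquad\E|\theta-\lambda\xi e|^2=o(h^2),\qquad|\theta-\lambda\xi e|=o\big(\min\{hw,1/T\}\big),
\end{equation}
the last bound holding uniformly over ordinary neurons. Also, $\E|s|$ and $h^{-2}\E[|b|s^2]$ are $o(1)$ on $[0,\tau_1]$.

Given a constant $\beta>0$ with $F(\beta x)=o(h^2)$, define the \emph{bulk} and the \emph{tail weight} by
\[
B=\{|\xi|\le\beta x\},\qquad n(\tau)=h^{-2}\,\E[|b|;B^c].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:apriori},
\begin{equation}\label{eq:n}
n(\tau_1)=o(1),\qquad|\dot n|\le Ch^{-2}F(\beta x)=o(1).
\end{equation}

\begin{definition}
An interval $I=[\tau_1,\tau_2]$ of length $O(T)$ is \emph{controlled} if $|\theta|\le Khw$ on $B$ throughout $I$, for a constant $K$ independent of $\eps$.
\end{definition}

Given a threshold $s_0>0$, let $\cE=\cE(\tau)$ be the set of ordinary neurons whose alignment has reached $s_0$ during $[\tau_1,\tau]$. We say that they have \emph{escaped}. On a controlled interval, $\cE\subseteq B^c$.

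\begin{proposition}\label{prop:tail}
There are constants $\delta_0,s_0,c,C>0$ such that the following hold on every controlled interval on which $n\le\delta_0$.
\begin{itemize}
\item[$(i)$] $c\le\Lambda\le C$. Escaped neurons have $b\ge0$ and $\dot b\ge c$, and $n=h^{-2}\E[b;\cE]+o(1)$.
\item[$(ii)$] $cn-o(1)\le\Risk_2-\Risk\le Cn+o(1)$, and $s_0^kn-o(1)\le\mu_k\le n+o(1)$ for $k\ge2$.
\item[$(iii)$] Suppose that at time $\tau'$ an ordinary neuron has $b=\Omega(1/T)$ and $\frac23b\le s\le\frac32b$. Then it has escaped by time $\tau'+C/b(\tau')$, if this time lies in the interval.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:aligned}
Fix $0<\nu'<\bar\nu$. On every controlled interval on which $n\le\nu'$, conclusion $(i)$ holds with constants that depend on $\nu'$ and a possibly smaller threshold $s_0$. Moreover,
\[
|p_0|+|p_1|+h^{-2}\E[|b|s^2(1-s)]+\sum_{k\ge2}k\sigma_k^2|\mu_k-n|=o(1).
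\]
\end{proposition}

In both propositions, the constants do not depend on $\beta$, $K$ or the bound on $|I|/T$. These affect only the $o(1)$ terms and how small $\eps$ must be. This allows us to extend controlled intervals.

\begin{lem}\label{lem:extend}
Let $n_*=\delta_0$, or let $0<n_*<\bar\nu$. Suppose that $[\tau_1,\tau']$ is controlled with constant $K$, and that $n<n_*$ on it. Then it extends to a controlled interval that ends at time $\tau'+c_*T/(K\beta)$ or when $n$ reaches $n_*$, whichever comes first. The constant $c_*>0$ may depend on $n_*$, but not on $K$ or $\beta$.
\end{lem}

These three statements are proved in Appendix \ref{app:tail}, and the theorems are deduced in Appendix \ref{app:thms}. By \eqref{eq:start}, the one-point interval $\{\tau_1\}$ is controlled with $K=2\sqrt{\Lambda_*}$.

\section{Discussion}

\paragraph{Implicit bias.} The preference for low degrees and weak alignment found in \cite{BMZ} depends on the initialization. For the laws of Theorem \ref{thm:all}, stopping during the drop gives an affine function plus one aligned neuron. This predictor contains every degree $k\ge2$ present in $\sigma$, including degrees that are absent from the target.

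\paragraph{The role of the width.} Our conditions concern only the far tail, and the laws that satisfy them are dense in the Wasserstein distance $W_2$. For Gaussian weights, the neurons that end the plateau come from a tail of probability $\eps^{3/4+o(1)}$. We therefore expect the effect only at widths above roughly $\eps^{-3/4}$, which exceeds the widths used in the small-$\eps$ simulations of \cite{BMZ}.

\paragraph{Beyond the first neuron.} For a general link function, the hypotheses of Lemma \ref{lem:trap} below may fail as the tail weight grows. Escaped neurons can then move again, or form new groups. We do not know whether the law of Corollary \ref{coro:whole}$(c)$ learns every link function in time $\eps^{1/2-o(1)}$ when all the $\sigma_k$ are nonzero.

\appendix

\section{Proof of Proposition \ref{prop:clip}}\label{app:clip}

Here constants may depend on $\eps$ and on the time horizon, but not on $M,m,d$. Train two networks $f,f'$ from the same first layer, with initial second-layer weights $A_i$ and their clipped versions. Let $w_i=1+|A_i|$. With probability tending to one, both initial risks and $m^{-1}\sum_iw_i^2$ are at most $C$. The risks decrease, so $|a_i|,|a_i'|\le Cw_i$.

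The map $u\mapsto\sigma(\langle u,\cdot\rangle)\in L^2$ is isometric to $u\mapsto(\sigma_ku^{\otimes k})_k$. By C1, its first two derivatives along the sphere are bounded uniformly in $d$. Hence $\Delta_i=|a_i-a_i'|+\|u_i-u_i'\|$ satisfies
\[
\partial_t\Delta_i\le Cw_i\big(\Delta_i+\|f-f'\|_{L^2}\big).
\]
Put $S=m^{-1}\sum_{|A_i|\le M}w_i\Delta_i$ and $\delta_M=m^{-1}\sum_{|A_i|>M}w_i$. Then $S(0)=0$ and $\|f-f'\|_{L^2}\le C(S+\delta_M)$, so $\partial_tS\le CM(S+\delta_M)$. The two risks therefore differ by at most $Ce^{CM}\delta_M$. As $m\to\infty$, this bound tends to $Ce^{CM}\E[1+|A|;|A|>M]$, which vanishes as $M\to\infty$. So $(\Risk^M)_M$ is uniformly Cauchy, and the risk of $f$ converges to its limit. \qed

\section{Proof of Proposition \ref{prop:linear}}\label{app:linear}

Constants may depend on $D$. Let $\delta=\frac12\sigma_1^2\big(\ell-v/(4e^{-2\gamma D}+v/\ell)\big)>0$. We work on the largest initial subinterval of $[0,\tau_{\lin}+D]$ on which
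\begin{equation}\label{eq:boot}
p_1\ge\delta,\qquad\Lambda\le e^{2\gamma D},\qquad\E|\theta|^2\le\lambda^{3/2}.
\end{equation}
These inequalities are strict at $\tau=0$. On this interval $\lambda=O(h)$, and $\lambda$ grows at an exponential rate of at least $\delta$. Thus $h^2(1+\tau)\le C\lambda$, and $\int_0^\tau\lambda^j\le C\lambda(\tau)^j$ for $j\ge1/2$. Also $|\E N|\le C\lambda^{3/2}$, so \eqref{eq:means} gives $|\E\theta|\le C(h^2(1+\tau)+\lambda^{3/2})$.

Write $\tilde\theta(0)=(h^2\xi_M,0)$. Since $M\ge1/\eps$ and $\eps\le\lambda$, we have $|\xi_M-\xi|\le Cw\min\{1,\lambda w\}$. From \eqref{eq:duhamel} and $\|\Phi(\tau,r)\|=\lambda(\tau)/\lambda(r)$,
\begin{equation}\label{eq:linD}
|\theta-\lambda\xi_Me|\le C\big(h^2(w+\tau)+\lambda^{3/2}\big)+C\lambda(\tau)\int_0^\tau\frac{|\theta|^2}{\lambda}\,\de r .
\end{equation}
In particular $Y=|\theta|/\lambda$ satisfies $Y\le Cw+C\int_0^\tau\lambda Y^2$. By continuity, $Y\le2Cw$ as long as $\lambda w\le c$, for a small constant $c$. During that time the last term of \eqref{eq:linD} is $O(\lambda^2w^2)$.

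After the first time $\tau'\ge0$ at which $\lambda w\ge c$, we use $|s|\le1$ and $|\dot b|\le C$:
\[
|\theta(\tau)|\le|\theta(\tau')|+1+C(\tau-\tau')\le C\lambda(\tau')w\,e^{\delta(\tau-\tau')}\le C\lambda(\tau)w .
\]
So \eqref{eq:lin1} and $|\theta|\le C\lambda w$ hold for all neurons. Since $\E w^2<\infty$, dominated convergence gives
\[
\big(\E|\theta-\lambda\xi e|^2\big)^{1/2}\le o(\lambda)+Ch^2(1+\tau),\qquad\E[|b|s^2]\le C\lambda^2\,\E[w^2\min\{1,\lambda w\}]=o(h^2).
\]
Hence $\mu_1=(v+o(1))\Lambda+O(h\log(1/h))$. As $p_1=\gamma-\sigma_1^2\mu_1$,
\[
\partial_\tau\Lambda^{-1}=-2p_1\Lambda^{-1}=-2\big(\gamma+O(h\log(1/h))\big)\Lambda^{-1}+2\sigma_1^2(v+o(1)),\qquad\Lambda(0)^{-1}=4h^{-2}.
\]
Integrating this linear equation over a time $O(\log(1/h))$ yields \eqref{eq:lin2}. It follows that $p_1\ge2\delta-o(1)$, $\Lambda\le(\frac14+o(1))e^{2\gamma D}$ and $\E|\theta|^2\le C\lambda^2$. So the inequalities \eqref{eq:boot} stay strict, and the interval is all of $[0,\tau_{\lin}+D]$. \qed

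\section{Analysis of the plateau}\label{app:tail}

All estimates in this appendix are uniform over the interval considered.

\subsection{The bulk}

Write $\mu_k^{\rm t}=h^{-2}\E[bs^k;B^c]$, so that $|\mu_k^{\rm t}|\le n$.

\begin{lem}\label{lem:bulk}
Let $I$ be a controlled interval on which $n=O(1)$ and $\Lambda\asymp1$. Then, on $I$:
\begin{itemize}
\item[$(a)$] $|\E N|=O(h^2)$, $|\E\theta|=o(h)$ and $p_0=o(1)$. For $\tau'\le\tau$, every neuron satisfies
\begin{equation}\label{eq:duh2}
\theta(\tau)=\Phi(\tau,\tau')\theta(\tau')+\int_{\tau'}^\tau\Phi(\tau,r)N(\theta(r))\,\de r+o(h).
\end{equation}
\item[$(b)$] $\mu_1=v\Lambda+\mu_1^{\rm t}+o(1)$ and $h^{-2}\E[|b|s^2;B]=o(1)$. In particular $\sup_{k\ge2}|\mu_k-\mu_k^{\rm t}|=o(1)$.
\item[$(c)$] $\int_Ip_1^2=O(1)$.
\end{itemize}
\end{lem}
\begin{proof}
$(a)$ We have $\E|s||\theta|\le O(h^2)+\P(B^c)+h^2n=O(h^2)$, which bounds $\E N$. By \eqref{eq:start}, $|\E\theta(\tau_1)|=o(h)$. Since $h^2T=o(h)$, the other claims follow from \eqref{eq:means} and \eqref{eq:duhamel}.

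$(b)$ Take $\tau'=\tau_1$ in \eqref{eq:duh2}. On $B$, the integral is $O(Th^2w^2)=O(hw\cdot w/x)$. The ratio $w/x$ is bounded on $B$ and tends to zero pointwise. By \eqref{eq:start} and dominated convergence,
\begin{equation}\label{eq:bulkL2}
\E\big[|\theta-\lambda\xi e|^2;B\big]=o(h^2).
\end{equation}
This gives the formula for $\mu_1$. The second claim holds because $|s|=O(1/T)$ on $B$.

$(c)$ Write $P(s)=(p_0+p_1\lambda\xi)+p_1(s-\lambda\xi)+Q(s)$ and take norms in $L^2(B)$. The first term has norm at least $\Omega(h)|p_1|$, because the variance of $\xi$ on $B$ tends to $v$. The second has norm $o(h)|p_1|$ by \eqref{eq:bulkL2}. The third has norm $O(h/T)$. So \eqref{eq:dissip} gives $p_1^2=O(-\dot\Risk+T^{-2})$, which we integrate over $I$.
\end{proof}

\begin{lem}\label{lem:small}
Let $I$ be a controlled interval on which $n\le\delta\le\ell/2$, where $\delta$ may depend on $\eps$. Then, on $I$,
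\[
|\Lambda-\Lambda_*|+|p_1|+\sum_{k\ge2}k|p_k-\sigma_k\varphi_k|\le C\delta+o(1).
\]
Consequently $\|\Phi-\mathrm{Id}\|\le C\delta+o(1)$ and $|N(\theta)-N_0(\theta)|\le(C\delta+C|s|+o(1))|\theta|^2$.
\end{lem}
\begin{proof}
As long as $\ell/4\le v\Lambda\le2\ell$, Lemma \ref{lem:bulk} gives $p_1=\sigma_1^2(\ell-v\Lambda-\mu_1^{\rm t})+o(1)$. Since $\dot\Lambda=2p_1\Lambda$, the quantity $v\Lambda$ moves towards $\ell$ whenever $|v\Lambda-\ell|>\delta+o(1)$. Hence $|v\Lambda-\ell|\le\delta+o(1)$ on all of $I$, and the bound on $p_1$ follows. For $k\ge2$ we have $|p_k-\sigma_k\varphi_k|=\sigma_k^2|\mu_k|\le\sigma_k^2(\delta+o(1))$. The consequences follow from the eigenvalues of $\Phi$ and from \eqref{eq:apriori}.
\end{proof}

\subsection{The tail}

The next lemma shows that an ordinary neuron can leave the neighborhood of $s=0$ in only one direction, and that it does not return.

\begin{lem}\label{lem:trap}
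Fix $\kappa>0$ and $s_1\in(0,1]$, and let $s_0\in(0,s_1)$ be small enough in terms of $\kappa$. Let $I$ be as in Lemma \ref{lem:bulk}, and suppose that throughout $I$
\begin{equation}\label{eq:shape}
Q(s)\ge2\kappa s^2\ \text{ on }[0,s_1],\qquad|p_0|+|p_1|\le\kappa s_0^2,\qquad s_1=1\ \text{ or }\ P'(s_1)<0 .
\end{equation}
Then escaped neurons have $b\ge0$, $s\in[s_0,s_1]$ and $\dot b\ge\kappa s_0^2$, and $h^{-2}\E[|b|;B^c\setminus\cE]=o(1)$. If in addition $s_1=1$ and $Q'(s)\ge4\kappa s$ on $[0,1]$, then $b(1-s)=O(1)$ on $\cE$.
\end{lem}
\begin{proof}
Condition \eqref{eq:shape} implies $p_2\ge2\kappa$. By \eqref{eq:apriori}, for $s_0$ small and $|s|\le s_0$,
\[
Q(s)\ge\kappa s^2,\qquad sQ'(s)\ge2\kappa s^2,\qquad Q(s)-s(1-s^2)Q'(s)+p_1s^3\le-\kappa s^2 .
\]
In particular $P'(s_0)>0>P'(-s_0)$. Also $P\ge\kappa s_0^2$ on $[s_0,s_1]$.

\emph{Before escape.} An ordinary neuron has $|\theta(\tau_1)|=o(1)$. Follow it until $|s|$ first equals $s_0$. Write $N=(N_b,N_s)$. Substituting $b=s+(b-s)$ and completing the square,
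\[
N_b-N_s\le-\kappa s^2+C|s||b-s|\le\frac{C^2}{4\kappa}(b-s)^2 .
\]
Let $y=\sqrt\Lambda\,(\tilde b-\tilde s)$. The factor $\sqrt\Lambda$ cancels the linear term in the equation for $\tilde b-\tilde s$. So Lemma \ref{lem:bulk}$(a)$ gives the one-sided bound $\dot y\le O(y^2+h^2)$. Both $y(\tau_1)$ and $h$ are $o(1/T)$, by \eqref{eq:start} and \eqref{eq:scales}. Comparison with the corresponding Riccati equation yields $y\le o(1/T)$ for a time $O(T)$. Hence
\begin{equation}\label{eq:halfplane}
b\le s+o(1).
\end{equation}
In the other direction,
\[
\partial_\tau\tilde b=p_1s+Q(s)-p_1\E s-\E Q\ge-O(p_1^2+h^2),
\]
so $b\ge-O(1)$ by Lemma \ref{lem:bulk}$(c)$. The neuron cannot exit at $s=-s_0$: there $b<0$ by \eqref{eq:halfplane}, and so $\dot s>0$.

Thus ordinary neurons that have not escaped have $|b|=O(1)$. Those in $B^c$ have total mass $o(h^2)$. The neurons that are not ordinary contribute at most $n(\tau_1)+O(h^{-2}TF(xT^{1/3}))=o(1)$ to $n$. This proves the bound on $B^c\setminus\cE$.

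\emph{After escape.} When $s$ first equals $s_0$, we have $\dot s\ge0$ and hence $b\ge0$. The region $\{b\ge0,\ s_0\le s\le s_1\}$ is forward invariant, because $\dot b\ge\kappa s_0^2$ in it, $P'(s_0)>0$, and either $s_1=1$ or $P'(s_1)<0$.

Under the additional assumption, $P'\ge3\kappa s_0$ on $[s_0,1]$. At a time $r$ after escape we have $\kappa s_0^2r\le b\le1+Cr$. So $1-s\le\exp(-\frac32\kappa^2s_0^3r^2)$, and $b(1-s)$ is bounded.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tail}}

If $W>0$ on $(0,1]$, let $s_1=1$. Otherwise choose $s_1$ before the first positive zero of $W$, with $W'(s_1)<0$. Since $g>0$, there is $\kappa>0$ with $W(s)\ge3\kappa s^2$ on $[0,s_1]$. We take $s_0$ small, and then $\delta_0$ small.

$(i)$ By Lemmas \ref{lem:small} and \ref{lem:bulk}$(a)$, $\Lambda$ is close to $\Lambda_*$ and \eqref{eq:shape} holds. Now apply Lemma \ref{lem:trap}.

$(ii)$ Uniformly in $k\ge2$ we have $\mu_k=h^{-2}\E[bs^k;\cE]+o(1)$, which gives the bounds on $\mu_k$. By $(i)$, $n$ is non-decreasing up to $o(1)$. Lemma \ref{lem:small} on $[\tau_1,\tau]$ then gives $|p_1(\tau)|\le Cn(\tau)+o(1)$. Expanding the risk,
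\[
\Big|\Risk_2-\Risk-h^{-2}\E[bW(s);\cE]\Big|\le Cn^2+o(1).
\]
The function $W$ lies between two positive constants on $[s_0,s_1]$. So $(ii)$ follows for $\delta_0$ small.

$(iii)$ Put $\hat\theta=(\hat b,\hat s)=\Phi(\tau,\tau')^{-1}\tilde\theta(\tau)$, so that $\partial_\tau\hat\theta=\Phi^{-1}(N-\E N)$. Suppose that $|s|\le s_0$ and $|\hat\theta|=\Omega(1/T)$, which is $\omega(h)$. Then Lemmas \ref{lem:bulk}$(a)$ and \ref{lem:small} give
\[
|\theta-\hat\theta|\le C\delta_0|\hat\theta|,\qquad|\partial_\tau\hat\theta-N_0(\hat\theta)|\le C(\delta_0+s_0)|\hat\theta|^2 .
\]
At time $\tau'$ the point $\hat\theta$ lies in the cone $\{\hat b/2\le\hat s\le2\hat b\}$. The field $N_0$ points strictly into this cone. Indeed, along $N_0$ the derivative of $2\hat b-\hat s$ on the side $\hat s=2\hat b$ is $4g\hat b^2$, and the derivative of $2\hat s-\hat b$ on the side $\hat s=\hat b/2$ is $\frac74g\hat b^2$.

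For $s_0,\delta_0$ small, the cone is therefore invariant while $|s|\le s_0$, and $\partial_\tau\hat b\ge g\hat b^2/8$ in it. Since $s\ge\hat b/4$ in the cone, $s$ reaches $s_0$ within a time $8/(g\hat b(\tau'))\le C/b(\tau')$. \qed

\subsection{Proof of Proposition \ref{prop:aligned}}

Let $\kappa=(\bar\nu-\nu')\sigma_2^2/4$ and $s_1=1$. Take $s_0$ as in Lemma \ref{lem:trap}, and no larger than in Proposition \ref{prop:tail}. Consider the largest initial subinterval on which
\begin{equation}\label{eq:boot2}
|p_1|\le\tfrac12\kappa s_0^2,\qquad\sum_{k\ge2}k\sigma_k^2|\mu_k-n|\le4\kappa,\qquad\tfrac12(\ell-\nu')\le v\Lambda\le2\ell .
\end{equation}
These inequalities are strict at $\tau_1$. On this subinterval, for $s\in[0,1]$,
\[
Q'(s)\ge W'(s)-nZ'(s)-4\kappa s\ge(\bar\nu-\nu')Z'(s)-4\kappa s\ge4\kappa s .
\]
So all conclusions of Lemmas \ref{lem:bulk} and \ref{lem:trap} hold. Since $\P(\cE)=o(h^2)$, we get $h^{-2}\E[|b|(1-s);B^c]=o(1)$. Using $|1-s^k|\le k(1-s)$, this gives $|\mu_k^{\rm t}-n|\le k\cdot o(1)$ uniformly in $k\ge1$. By C1, the sum in \eqref{eq:boot2} is therefore $o(1)$.

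Now let $\psi=\ell-v\Lambda-n$. Lemma \ref{lem:bulk}$(b)$ gives $p_1=\sigma_1^2\psi+o(1)$. By \eqref{eq:n},
\[
\dot\psi=-2v\Lambda\sigma_1^2\,\psi+o(1),\qquad\psi(\tau_1)=o(1).
\]
Hence $\psi=o(1)$ and $p_1=o(1)$. The inequalities \eqref{eq:boot2} stay strict, so the subinterval is the whole interval. Together with Lemma \ref{lem:bulk}, these estimates give all the claims. \qed

\subsection{Proof of Lemma \ref{lem:extend}}

On a controlled interval with $n\le n_*$, the bounds on $\Lambda$ in $(i)$ give $\|\Phi\|\le C_0$, where $C_0\ge1$ does not depend on $K$ or $\beta$. Continue past $\tau'$ as long as $n\le n_*$ and $|\theta|\le3C_0Khw$ on $B$. By \eqref{eq:duh2}, bulk neurons satisfy
\[
|\theta(\tau)|\le C_0Khw+CC_0^3(\tau-\tau')(Khw)^2+o(h).
\]
On $B$ we have $hw\le2\beta/T$. The right side is thus at most $2C_0Khw$ when $\tau-\tau'\le c_*T/(K\beta)$ and $c_*$ is small. The claim follows by continuity. \qed

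\section{Proofs of Theorems \ref{thm:lower}, \ref{thm:plateau} and \ref{thm:all}}\label{app:thms}

Let $T_\eps=t_\eps/h^2=1/(hx_\eps)$, and recall that $T_\eps\to\infty$.

\subsection{Proof of Theorem \ref{thm:lower}}

Part $(a)$ follows from Proposition \ref{prop:linear} and the bound on $p_0$ in \eqref{eq:means}. Letting $D\to\infty$ in the same proposition, and using that the risk is non-increasing, we get $\limsup\Risk(t)\le\Risk_2$ in part $(b)$.

For the lower bound, write $t=t_{\lin}+h^2T'$ with $1\ll T'\ll T_\eps$. Choose $T$ with $T'\ll T\ll T_\eps$, and let $x=1/(hT)$. Then $x\to\infty$ and
\[
F(x)\le F(x_\eps)\le h^2/T_\eps=o(h^2/T).
\]
So \eqref{eq:scales} holds and we may take $\beta=1$. By \eqref{eq:n}, $n=o(1)$ for a time $O(T)$. By Lemma \ref{lem:extend}, the interval $[\tau_1,\tau_1+cT]$ is controlled. Proposition \ref{prop:tail}$(ii)$ gives $\Risk\to\Risk_2$ at its right end, which comes after $\tau_{\lin}+T'$. \qed

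\medskip
From now on $(x,T)=(x_\eps,T_\eps)$. For Theorem \ref{thm:all}, we fix $\nu'\in(\nu,\bar\nu)$ and decrease $\delta_0$ so that $\delta_0<\nu$. We will show that $n$ reaches $\nu'$ within a controlled interval. Proposition \ref{prop:aligned} then shows that $t(\nu)/h^2$ lies in this interval and that \eqref{eq:aligned} holds. The last claim of that theorem follows from $|s^k-s^2|\le ks^2(1-s)$.

\subsection{Heavy tails}

Regular variation gives $F(\beta x)\sim\beta^{-\alpha}h^2/T$ for every fixed $\beta>0$. Thus \eqref{eq:scales} holds and every $\beta$ is allowed.

\paragraph{The plateau.} Fix $u>0$ and take $\beta=c_1/u$, with $c_1$ a small constant. On $[\tau_1,\tau_1+uT]$, Eq.~\eqref{eq:n} gives $n\le Cu^{\alpha+1}+o(1)$. This is less than $\delta_0$ if $u\le u_0$, for a small $u_0$. By Lemma \ref{lem:extend} the interval is then controlled.

Consider the ordinary neurons with $\xi\ge C_1x/u$, where $C_1$ is a large constant. Their mass is at least $cu^\alpha h^2/T$. By \eqref{eq:start} and Proposition \ref{prop:tail}$(iii)$, they escape before $\tau_1+uT/4$. By $(i)$, at time $\tau_{\lin}+uT$ they have $b\ge cuT$, so $n\ge cu^{\alpha+1}-o(1)$. Part $(ii)$ now gives Theorem \ref{thm:plateau}$(b)$.

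Take $\Delta$ smaller than the lower bound obtained for $u=u_0$. When the risk equals $\Risk_2-\Delta$, part $(ii)$ gives $n\ge\Delta/C-o(1)$, and hence Theorem \ref{thm:plateau}$(c)$.

\paragraph{The drop.} Until time $\tau_1+u_0T$ we have $\mu_2\le\delta_0+o(1)<\nu$, and by then a mass of at least $ch^2/T$ has escaped. Proposition \ref{prop:aligned} shows that on any longer controlled interval with $n\le\nu'$, for any choice of $\beta$,
\[
n(\tau)\ge c'\,\frac{\tau-\tau_1-u_0T}{T}-o(1),
\]
where $c'>0$ does not depend on $\beta$. Let $H=u_0+2\nu'/c'$. Choose $\beta$ so small that Lemma \ref{lem:extend}, with $n_*=\nu'$, covers the time $HT$. Then $n$ reaches $\nu'$ within a controlled interval, before $\tau_1+HT$. This proves Theorem \ref{thm:all} for heavy tails.

\subsection{Light tails}

Now $T=h^{-1+o(1)}$, $\tau_1=o(T)$ and $F(\beta x)=h^{3\beta^q+o(1)}$. Thus \eqref{eq:scales} holds, and $\beta$ is allowed when $\beta^q>2/3$. Moreover, $h^{-2}TF(\beta x)$ tends to $0$ if $\beta>1$, and to $\infty$ if $\beta<1$. It suffices to consider small $\eta>0$. Set $\tau'=\tau_1+(1-\eta)K_*T$.

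\paragraph{The plateau.} Take $\beta=1+\eta$. By \eqref{eq:n}, $n=o(1)$ on $[\tau_1,\tau']$. Let $K$ be the supremum of $|\Theta|$ on $(-\infty,(1-\eta^2)K_*]$. Consider the largest initial subinterval of $[\tau_1,\tau']$ on which $|\theta|\le2Khw$ on $B$. There, Lemma \ref{lem:small}, \eqref{eq:start} and \eqref{eq:duh2} give, uniformly on $B$,
\[
\theta(\tau)=\sqrt{\Lambda_*}\,h\xi e+\int_{\tau_1}^\tau N_0(\theta)\,\de r+o(hw).
\]
The field $N_0$ is $O(1/T)$-Lipschitz on a ball of radius $O(1/T)$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:profile}
\theta(\tau)=h\xi\,\Theta\big(h\xi(\tau-\tau_1)\big)+o(hw)\qquad\text{on }B .
\end{equation}
The argument of $\Theta$ is at most $(1-\eta^2)K_*$, so $|\theta|\le(K+o(1))hw$ on $B$. Hence the whole of $[\tau_1,\tau']$ is controlled. By Proposition \ref{prop:tail}$(ii)$, $\Risk=\Risk_2+o(1)$ and $\mu_2=o(1)$ on it.

\paragraph{The end of the plateau.} We now pass to a smaller bulk, given by a fixed $\beta_0<1$ with $\beta_0^q>2/3$. By \eqref{eq:profile}, the interval $[\tau_1,\tau']$ is controlled for this bulk with a constant independent of $\eta$. The new tail weight is still $o(1)$ on it. Lemma \ref{lem:extend} extends the interval by $c_2T$, with $c_2$ independent of $\eta$, unless $n$ reaches $n_*$ first. We take $n_*=\delta_0$ for Theorem \ref{thm:plateau} and $n_*=\nu'$ for Theorem \ref{thm:all}. For $\eta$ small, all times below are less than $\tau'+c_2T$.

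Consider the neurons with $(1-\eta)x\le\xi\le x$. Their mass is $\omega(h^2/T)$. By \eqref{eq:profile} and \eqref{eq:Theta}, at time $\tau'$ they satisfy $b\ge c/(\eta T)$ and $\frac23b\le s\le\frac32b$.

Suppose that $n<\delta_0$ until $\tau'+2C_2\eta T$, where $C_2$ is a large constant independent of $\eta$. By Proposition \ref{prop:tail}$(iii)$, these neurons escape before $\tau'+C_2\eta T$. By $(i)$ they then reach $b\ge c\eta T$, which forces $n\to\infty$, a contradiction. So $n$ first equals $\delta_0$ at a time $\tau''\le\tau'+2C_2\eta T$.

At that time, part $(ii)$ gives $\Risk\le\Risk_2-c\delta_0+o(1)$. Since $\eta$ is arbitrary, Theorem \ref{thm:plateau}$(a)$ follows with $\Delta=c\delta_0/2$. Theorem \ref{thm:plateau}$(c)$ follows from $(ii)$ as before.

\paragraph{The drop.} Since $n(\tau')=o(1)$ and $|\dot b|\le C$,
\[
\delta_0-o(1)=h^{-2}\E[b(\tau'');\cE(\tau'')]\le o(1)+C\eta\,h^{-2}T\,\P(\cE(\tau'')).
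\]
Thus a mass of at least $c\delta_0h^2/(\eta T)$ has escaped by time $\tau''$. By Proposition \ref{prop:aligned}, the weights of these neurons keep growing at a rate bounded below, independently of $\eta$, as long as $n\le\nu'$. Hence $n$ reaches $\nu'$ before $\tau''+C'\eta T$, with $C'$ independent of $\eta$.

We conclude that $t(\nu)/h^2$ lies between $\tau'$ and $\tau'+(2C_2+C')\eta T$. Letting $\eta\to0$ gives $t(\nu)\sim K_*t_\eps$. This completes the proof of Theorem \ref{thm:all}. \qed

\end{document}
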